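# A Comparison Principle for Newton's Method and the Sharp Uniqueness Radius under a Differential Mysovskii Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a $C^2$ mapping in Euclidean $n$–space with invertible Jacobian and $\|F'(x)^{-1}F''(x)[v,v]\|\le\omega\|v\|^2$. This is the differential form of the invariant condition in the refined Newton–Mysovskii theorem. All balls below are assumed to lie in the domain of $F$.

It is shown that, in a ball of radius at most $4/\omega$ about a zero, every Newton step is congruent to a Newton step for a single complex equation $(e^{\varphi z}-1)/\varphi=0$ with $|\varphi|\le\omega$. This comparison is used to prove that $F$ is injective on balls of radius $\pi/\omega$, and that a zero is unique in the ball of radius $2\pi/\omega$ about it. Both radii are best possible for $n\ge2$. In particular, $|f''/f'|\le\pi$ in the unit disc implies univalence, which closes the gap between Kudryashov's constant $3.05\ldots$ and $\pi$.

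For least squares problems of constant rank that satisfy the corresponding condition and are adequate at every point, a uniqueness radius $2/\omega$ is obtained, independently of the residual. If the rank is deficient, uniqueness means that the solutions form one connected set on which $F$ is constant. A counter–example shows that here $2$ cannot be replaced by any number above $\pi$.

## 1. Introduction

The classical Newton–Mysovskii theorem asserts convergence but not uniqueness. DEUFLHARD/POTRA [6, 7] obtained both from the invariant condition

$$\|F'(x)^+(F'(x+sv)-F'(x))v\|\le s\,\omega\|v\|^2 . \tag{1.1}$$

Their uniqueness radius is $2/\omega$ for square systems. For least squares problems of full rank it is $2(1-\lambda_*)/\omega$, where $\lambda_*<1$ measures the residual. Radii of the same type are known under Lipschitz and majorant conditions normalized at the solution, see WANG [16] and FERREIRA/GONÇALVES/OLIVEIRA [8]. In that setting the factor $2$ is attained by a parabola, whose derivative vanishes halfway between its zeros. Condition (1.1) is normalized at every point and excludes this example. We ask how much uniqueness it really contains.

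Throughout, $F$ is twice continuously differentiable, norms are Euclidean, and $\omega>0$. We use only the limit of (1.1) for $s\to0$,

$$\|F'(x)^+F''(x)[v,v]\|\le\omega\|v\|^2\qquad\forall x\in D,\ v\in\mathbb R^n . \tag{1.2}$$

For one complex variable our question is an old problem of function theory: find the largest $M$ such that $|f''/f'|\le M$ in the unit disc forces $f$ to be univalent. KUDRYASHOV [11] proved $M\ge3.05\ldots$, and the exponential function shows $M\le\pi$. To our knowledge this gap has remained open. For holomorphic mappings of the ball in $\mathbb C^n$, the criterion of PFALTZGRAFF [14] gives $M\ge3\sqrt3/2$. Injectivity criteria of this kind without analyticity were studied by GEVIRTZ [9].

We prove that $M=\pi$, for real mappings in every finite dimension $n\ge2$ (Section 3). The main tool is a comparison principle (Section 2). It determines exactly which Newton corrections can occur under (1.2) in a ball of radius at most $4/\omega$ about a zero. For scalar holomorphic functions, inclusions of this type belong to the theory of differential subordinations of MILLER/MOCANU [12]; compare the sharp starlikeness criterion of ANISIU/MOCANU [1]. We borrow from that theory the idea of examining a first point of contact, and show that here it needs neither analyticity nor dimension two.

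Section 4 treats least squares problems of constant rank. If the problem is adequate at every point, the factor $1-\lambda_*$ can be dropped from the uniqueness radius. The result includes the rank–deficient case, where solutions are not isolated [7, Section 3]. For local convergence in that case see DEDIEU/KIM [3] and ZENG [18]. Section 5 marks the limits of this extension.

## 2. A Comparison Principle for the Newton Correction

We write $B_\sigma(x)$ for an open ball, and call $x$ *stationary* if $F'(x)^TF(x)=0$. Our point of departure is the uniqueness part of [7, Theorem 2.5].

**Theorem 2.1** [7]. *Let $D\subset\mathbb R^n$ be open and convex, let $F:D\to\mathbb R^m$ satisfy (1.1) with $F'$ of rank $n$, and let $x^*$ be stationary. Suppose that, for some $\lambda_*<1$,*

$$\|F'(x)^+F(x^*)\|\le\lambda_*\|x-x^*\|\qquad\forall x\in D, \tag{2.1}$$

*and that $B_\sigma(x^*)\subset D$ with $\sigma=2(1-\lambda_*)/\omega$. Then $x^*$ is the only stationary point in $B_\sigma(x^*)$.*

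In this section and the next, $D\subset\mathbb R^n$ is open, $m=n$, and $F'(x)$ is invertible on $D$. We may assume $n\ge2$, since otherwise a variable $y$ and the equation $y=0$ can be adjoined. Put

$$u(x):=F'(x)^{-1}F(x),\qquad C(x)[v,w]:=F'(x)^+F''(x)[v,w].$$

By polarization, (1.2) gives $\|C(x)[v,w]\|\le\omega\|v\|\|w\|$. Since $u'(x)v=v-C(x)[v,u(x)]$, it follows that

$$\|u'(x)-I\|\le\omega\|u(x)\| . \tag{2.2}$$

For vectors $u$ and $y\ne0$ define the complex number

$$u:y\;:=\;\frac{\|u\|}{\|y\|}\,e^{i\angle(u,y)},\qquad\angle(u,y)\in[0,\pi],$$

with $0:y=0$. It is continuous in $(u,y)$, and $\|y-\lambda u\|=|1-\lambda\,(u:y)|\,\|y\|$ for real $\lambda$.

The model problem is

$$F_\varphi(z,y)=\Big(\frac{e^{\varphi z}-1}{\varphi},\,y\Big),\qquad(z,y)\in\mathbb C\times\mathbb R^{n-2}, \tag{2.3}$$

with $F_0$ the identity. It satisfies (1.2) whenever $|\varphi|\le\omega$. For this problem $u(z,0)=(z\,q(\varphi z),0)$, where

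$$q(\zeta):=\frac{1-e^{-\zeta}}{\zeta}=e^{-\zeta/2}\prod_{k\ge1}\Big(1+\frac{\zeta^2}{c_k}\Big),\qquad c_k:=4\pi^2k^2 . \tag{2.4}$$

**Theorem 2.2** *Let $F:D\to\mathbb R^n$ have an invertible Jacobian and satisfy (1.2). Let $F(x^*)=0$ and $B_\sigma(x^*)\subset D$ with $\sigma\le4/\omega$. Then for every $x\in B_\sigma(x^*)$, $x\ne x^*$, there is $\zeta\in\mathbb C$ with*

$$u(x):(x-x^*)=q(\zeta),\qquad|\zeta|\le\omega\|x-x^*\| . \tag{2.5}$$

By (2.3), every value allowed by (2.5) occurs, up to complex conjugation. The proof needs two lemmas. Let

$$\beta(r):=\frac r6+\frac{r^3}{240}.$$

**Lemma 2.3** *Put $\mu:=q'/q$. On the disc $|\zeta|\le4$:*

*a) $\operatorname{Re}\mu<0$, $q\ne0$, $|\arg q|<\pi$, and $q$ is injective;*

*b) $|\operatorname{Im}\mu(\zeta)|<r\beta'(r)\,|\operatorname{Re}\mu(\zeta)|$ if $0<r=|\zeta|\le3.4$.*

**Proof.** By (2.4), $1+2\mu(\zeta)=\sum_k4\zeta/(\zeta^2+c_k)$. Hence, for $|\zeta|=r$,

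$$|1+2\mu(\zeta)|\le\Lambda(r):=\sum_k\frac{4r}{c_k-r^2}=\frac2r-\cot\frac r2 . \tag{2.6}$$

The function $\Lambda$ increases and $\Lambda(4)<0.96$, so $\operatorname{Re}\mu<0$. Integration of $\mu$ along segments shows that $\log q$ is injective. Also by (2.4),

$$|\log q|\le2+\log\frac{2}{\sin2}<\pi .$$

This proves a).

By (2.6), $|\operatorname{Im}\mu|\le\tau(r)|\operatorname{Re}\mu|$ with $\tau:=\Lambda/\sqrt{1-\Lambda^2}$. The function $\tau$ is an odd power series with nonnegative coefficients and leading term $r/6$. Thus $(\tau(r)-r/6)/r^3$ increases. From $\Lambda(3.4)<0.72$ we get

$$\tau(3.4)<1.04<\frac{3.4}{6}+\frac{3.4^3}{80}.$$

Hence $\tau(r)<r/6+r^3/80=r\beta'(r)$ for $0<r\le3.4$. ■

In Section 3 a zero may lie close to the boundary of $D$. We therefore prove the comparison also on the compact sets

$$S(e,\gamma):=\{0\}\cup\{x:\ 0<\|x\|\le3.4,\ \ \angle(x,e)+\beta(\|x\|)\le\gamma\},$$

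where $e$ is a unit vector and $\gamma>0$.

**Lemma 2.4** *Let $u\in C^1(D,\mathbb R^n)$ satisfy (2.2) with $\omega<1$, and let $0\in D$, $u(0)=0$. Let $S\subset D$ be a closed ball about $0$ of radius less than $4$, or a set $S(e,\gamma)$. Then every $x\in S\setminus\{0\}$ satisfies*

$$u(x):x=q(\zeta)\quad\text{for some }\zeta\text{ with }|\zeta|<\|x\| . \tag{2.7}$$

**Proof.** We have $u'(0)=I$, so integration of (2.2) gives $\|u(x)-x\|\le(\omega/2+o(1))\|x\|^2$ as $x\to0$. Since $q(\zeta)=1-\zeta/2+O(\zeta^2)$ and $\omega<1$, (2.7) holds for all small $x\ne0$.

Condition (2.7) is open. If it fails somewhere in $S\setminus\{0\}$, it therefore fails at a point $x$ of least norm $r>0$. The points $tx$, $0<t<1$, lie in $S$ and satisfy (2.7). Hence $u(x):x=q(\zeta)$ with $|\zeta|=r$. From now on $q,q',\mu$ are evaluated at this $\zeta$.

Choose a two–dimensional subspace containing $x$ and $u=u(x)$. Identify it isometrically with $\mathbb C$ so that $u=qx$, and consider the direction

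$$v:=\mu x .$$

For $t\downarrow0$ we have

$$\|x+tv\|=r+tr\operatorname{Re}\mu+o(t),\qquad\angle(x+tv,x)=t\,|\operatorname{Im}\mu|+o(t).$$

By Lemma 2.3 a) the norm decreases. If $S=S(e,\gamma)$, then $\angle(\cdot,e)+\beta(\|\cdot\|)$ decreases as well, by Lemma 2.3 b) and the triangle inequality for angles. So for small $t>0$ the point $x+tv$ lies in $S$ and has norm less than $r$. We show that it violates (2.7), which is a contradiction.

Let $p$ be the orthogonal projection of $(u'(x)-I)v$ onto the chosen plane. By (2.2) and $|x|=|\zeta|$,

$$|p|\le\omega|u||v|=\omega\,|\zeta qv| . \tag{2.8}$$

Put

$$w(t):=\frac{u+t(v+p)}{x+tv},\qquad\zeta(t):=q^{-1}(w(t)).$$

The component of $u(x+tv)$ orthogonal to the plane is $O(t)$. Hence the real part and the squared modulus of $u(x+tv):(x+tv)$ agree with those of $w(t)$ up to $o(t)$. The function $|q^{-1}(w)|^2$ is real analytic and even in $\operatorname{Im}w$. It is therefore locally an analytic function of $\operatorname{Re}w$ and $|w|^2$, also near real $w$. Consequently

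$$\big|q^{-1}\big(u(x+tv):(x+tv)\big)\big|=|\zeta(t)|+o(t). \tag{2.9}$$

Differentiation of $q(\zeta(t))=w(t)$ at $t=0$ gives $q'\dot\zeta=((1-q)v+p)/x$. Differentiation of $\zeta q(\zeta)=1-e^{-\zeta}$ gives $1-q=\zeta q'+\zeta q$. Together with $xq'=qv$, these identities yield

$$\frac{\dot\zeta}{\zeta}-\frac vx=\frac{\zeta qv+p}{\zeta xq'}=1+\frac{p}{\zeta qv}.$$

Taking real parts and using (2.8), we obtain

$$\frac{d}{dt}\Big|_{t=0}\log\frac{|\zeta(t)|}{|x+tv|}\ge1-\omega>0 .$$

The quotient equals $1$ at $t=0$. By (2.9) and the injectivity of $q$, (2.7) fails at $x+tv$ for small $t>0$. ■

**Proof of Theorem 2.2.** Choose $\omega'>\omega$ with $\omega'\|x-x^*\|<4$. Move $x^*$ to the origin and multiply all lengths by $\omega'$. The constant in (2.2) becomes $\omega/\omega'<1$. Lemma 2.4 gives $u(x):(x-x^*)=q(\zeta)$ with $|\zeta|<\omega'\|x-x^*\|$. Since $q$ is injective, $\zeta$ does not depend on $\omega'$, and we may let $\omega'\downarrow\omega$. ■

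**Corollary 2.5** *Under the hypotheses of Theorem 2.2, the damped Newton step $x^+=x-\lambda F'(x)^{-1}F(x)$ satisfies*

$$\|x^+-x^*\|\le\max_{|\zeta|\le\omega\|x-x^*\|}|1-\lambda q(\zeta)|\cdot\|x-x^*\| . \tag{2.10}$$

*For $n\ge2$, every real $\lambda$ and every distance $\|x-x^*\|$, equality is attained by one of the problems (2.3).* ■

Put $r=\omega\|x-x^*\|$. For $\lambda=1$ the maximum in (2.10) is $(e^r-1-r)/r$, which gives quadratic convergence for $r<1.256\ldots$. Some $\lambda>0$ makes the maximum less than $1$ exactly when $\operatorname{Re}q>0$ on $|\zeta|\le r$. This means that $r$ is below the radius of starlikeness $2.83\ldots$ of $e^z-1$, the constant of [1].

## 3. The Sharp Uniqueness Radius — the Square Case

Theorem 2.2 already excludes a second zero in $B_{4/\omega}(x^*)$. To reach $2\pi/\omega$ we apply the comparison from two zeros at once. This requires the largest possible angle between correction and error,

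$$\Theta(r):=\max_{|\zeta|\le r}|\arg q(\zeta)|,\qquad 0<r\le4 .$$

By the maximum principle, $\Theta$ is strictly increasing. Let $X_0\in(1.27,1.28)$ be the root of $X-1=e^{-X}$, and put

$$r_0:=|X_0+i\pi|<3.4,\qquad\vartheta_0:=\arctan(X_0/\pi)<0.39 .$$

Note that $r_0\cos\vartheta_0=\pi$.

**Lemma 3.1** *$\Theta(r_0)=\pi/2+\vartheta_0$ and $\Theta(2.7)<\pi/2$.*

**Proof.** Consider the harmonic function

$$h(Z):=\arg q(-Z)=\tfrac12\operatorname{Im}Z+\sum_k\arg(1+Z^2/c_k).$$

In the first quadrant all terms are nonnegative, and reflections in the axes change only their signs. Hence $\Theta(r)$ is the maximum of $h$ over $Z=re^{i\alpha}$, $0\le\alpha\le\pi/2$. On this arc

$$\frac{dh}{d\alpha}=\operatorname{Re}\frac{Z}{1-e^{-Z}}-1=\frac r2\cos\alpha+\sum_k\Big(1-\frac{c_k^2-r^4}{|Z^2+c_k|^2}\Big).$$

Every term on the right decreases with $\alpha$, so a critical point is the maximum. At $Z_0=X_0+i\pi$ the derivative is $X_0/(1+e^{-X_0})-1=0$. There $q(-Z_0)=-(1+e^{X_0})/Z_0$, whose argument is $\pi/2+\vartheta_0$.

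For $r=2.7$ we use $\sum1/c_k=1/24$ and the bound $\arg(1+w)\le\operatorname{Im}w/(1-|w|)$, valid for $|w|<1$, $\operatorname{Im}w\ge0$. They give

$$h\le\frac r2\sin\alpha+\frac{r^2\sin2\alpha}{24(1-r^2/c_1)}\le1.35\sin\alpha+0.75\cos\alpha<1.55<\frac\pi2 .\qquad■$$

**Theorem 3.2** *Let $D\subset\mathbb R^n$ be open, and let $F:D\to\mathbb R^n$ have an invertible Jacobian and satisfy (1.2). Then:*

*a) $F$ is injective on every open ball in $D$ of radius at most $\pi/\omega$.*

*b) If $F(x^*)=0$ and $B_\sigma(x^*)\subset D$ with $\sigma\le2\pi/\omega$, then $x^*$ is the only zero of $F$ in $B_\sigma(x^*)$.*

*c) For $n\ge2$ neither constant can be increased.*

**Proof.** Part c) follows from (2.3) with $\varphi=\omega$, which has zeros at $z=0$ and $z=2\pi i/\omega$.

Part b) follows from a). Indeed, if $x^{**}$ were a second zero, the closed ball with diameter $[x^*,x^{**}]$ would lie in $B_\sigma(x^*)$ and have radius less than $\pi/\omega$. A slightly larger open ball would contradict a).

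To prove a), suppose $F(a)=F(b)$ for two points $a\ne b$ of the ball. After subtracting a constant we have $F(a)=F(b)=0$. Shrink the ball slightly and rescale. We may then assume that $\omega<1$ and that $a,b$ are interior points of a closed ball $K\subset D$ of radius $\pi$. Write

$$b-a=2\pi\ell\,e,\qquad\|e\|=1,\quad0<\ell<1,$$

and put

$$S_a:=a+S(e,\arcsin\ell),\qquad S_b:=b+S(-e,\arcsin\ell).$$

*Step 1: these sets lie in $K$.* A plane through $a$ and $b$ meets $K$ in a disc of radius at most $\pi$. Such a disc contains the lens bounded by the two shorter circular arcs of radius $\pi$ from $a$ to $b$. With $r=\|x-a\|$, this lens is described by

$$\angle(x-a,e)+\arcsin\frac r{2\pi}\le\arcsin\ell .$$

Since $\arcsin s\le s+s^3$ on $[0,1]$, we have $\arcsin(r/2\pi)\le\beta(r)$. Thus $S_a\subset K$, and by symmetry $S_b\subset K$. Lemma 2.4 now gives

$$u(x)\ne0,\qquad\angle(u(x),x-a)\le\Theta(\|x-a\|)<\pi\qquad\forall x\in S_a\setminus\{a\}, \tag{3.1}$$

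and the same with $b$ in place of $a$.

*Step 2: the case $\pi\ell\le2.7$.* Since $\beta(\pi\ell)\le\ell\le\arcsin\ell$, the midpoint of $[a,b]$ lies in $S_a\cap S_b$. By (3.1) and Lemma 3.1, the value of $u$ there makes an acute angle with both $e$ and $-e$. This is impossible.

*Step 3: a domain for the remaining case.* Now $\ell>0.85$. Let $V$ be the closed double cone with tips $a,b$ given by

$$\angle(x-a,e)\le\vartheta_0,\qquad\angle(x-b,-e)\le\vartheta_0 .$$

The hyperplane $E$ that bisects $[a,b]$ orthogonally cuts $V$ into two halves. On the closed half containing $a$ we have $\|x-a\|\le\pi\ell/\cos\vartheta_0=\ell r_0$. Moreover,

$$\vartheta_0+\beta(\ell r_0)\le0.39+0.57\ell+0.17\ell^3<\arcsin\ell .$$

For the last inequality, note that at $\ell=0.85$ the polynomial is below $0.98$ and the arcsine is above $1.01$. On $[0.85,1)$ their derivatives are at most $1.08$ and at least $1.8$, respectively. Hence this half of $V$ lies in $S_a$, and the other half lies in $S_b$.

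For small $\varepsilon>0$ put

$$\Omega:=\operatorname{int}V\cup B_\varepsilon(a)\cup B_\varepsilon(b).$$

Then $[a,b]\subset\Omega$ and $\overline\Omega\subset K$.

*Step 4: the boundary values of $u$.* Call a pair $(x,c)\in\partial\Omega\times[a,b]$ *opposed* if $u(x)=-t(x-c)$ for some $t\ge0$. The opposed pairs form a compact set.

If $x\in\partial\Omega$ lies on the same side of $E$ as $a$, then $(x,a)$ is not opposed. On $\partial V$ this follows from (3.1), and on the small sphere from $u'(a)=I$. The same holds for $b$.

If $x\in\partial\Omega\cap E$, then no pair $(x,c)$ is opposed. By symmetry it suffices to consider $c$ between $a$ and the midpoint. Since $\angle(x-a,e)=\vartheta_0$, we have $\angle(x-c,x-a)\le\pi/2-\vartheta_0$. For an opposed pair, Lemma 3.1 would give

$$\angle(u(x),x-a)\ge\frac\pi2+\vartheta_0=\Theta(r_0)>\Theta(\ell r_0),$$

contrary to (3.1). By compactness there is $\delta>0$ such that no pair with $\operatorname{dist}(x,E)\le\delta$ is opposed.

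*Step 5: the degree.* Choose a continuous mapping $c:\mathbb R^n\to[a,b]$ that equals the nearer of the points $a,b$ whenever $\operatorname{dist}(x,E)\ge\delta$. By Step 4, $(x,c(x))$ is never opposed. Also $x\ne c(x)$ on $\partial\Omega$. So the linear homotopy from $u(x)$ to $x-c(x)$ has no zero on $\partial\Omega$. Neither has the linear homotopy from $x-c(x)$ to $x-a$, because $[a,b]\subset\Omega$. The Brouwer degree is therefore

$$\deg(u,\Omega,0)=1 .$$

On the other hand, $u'=I$ at every zero of $u$, by (2.2). Thus the degree equals the number of zeros in $\Omega$, which is at least two. This contradiction proves a). ■

**Corollary 3.3** *Let $F$ be a holomorphic mapping of the unit ball of $\mathbb C^n$ into $\mathbb C^n$, with invertible Jacobian and*

$$\|F'(z)^{-1}F''(z)[v,v]\|\le\pi\|v\|^2$$

*for all $z$ in the ball and all $v\in\mathbb C^n$. Then $F$ is injective, and $\pi$ is best possible for every $n\ge1$. In particular, a holomorphic function with $f'\ne0$ and $|f''/f'|\le\pi$ in the unit disc is univalent.* ■

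Since (1.1) implies (1.2), Theorem 3.2 also holds for square $C^2$ systems under the original condition of [6, 7]. The optimality in c) refers to (1.2), and we do not claim it for the stronger condition (1.1). Part a) does not require the ball to be centered at a solution, so it can be applied about a starting point of the iteration.

## 4. Uniqueness for Gauss–Newton Methods — the Constant Rank Case

Now let $F:D\subset\mathbb R^n\to\mathbb R^m$ have a Jacobian of constant rank, so that $F'(\cdot)^+$ is continuously differentiable. Define the residual $\bar r$ of the linearized problem and two symmetric matrices $G,W$ by

$$\bar r:=(I-F'F'^+)F,\qquad G:=F'^TF',\qquad\langle Wv,w\rangle:=\langle\bar r,F''[v,w]\rangle .$$

The convergence theorem of DEUFLHARD/HEINDL [5] assumes that $\|F'(y)^+\bar r(x)\|\le\kappa(x)\|y-x\|$ with $\kappa(x)<1$. We have $F'^+=G^+F'^T$ and $F'(x)^T\bar r(x)=0$. Letting $y\to x$, we see that this assumption implies

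$$\|G(x)^+W(x)\|<1\qquad\forall x\in D . \tag{4.1}$$

Adapting the terminology of [4], we call a problem with (4.1) *adequate at every point*.

**Theorem 4.1** *Let $D\subset\mathbb R^n$ be open. Let $F:D\to\mathbb R^m$ have a Jacobian of constant rank and satisfy (1.2) and (4.1). Let $x^*$ be stationary and $B_\sigma(x^*)\subset D$ with $\sigma\le2/\omega$. Then:*

*a) The stationary points in $B_\sigma(x^*)$ form a path–connected set, on which $F$ is constant.*

*b) If the rank is $n$, then $x^*$ is the only stationary point in $B_\sigma(x^*)$.*

The proof joins two stationary points by a curve whose image under $F$ is a geodesic. This geometric view of least squares is that of WEDIN [17] and CHAVENT [2]. The a priori bounds are of the kind used by HARTMAN [10].

**Proof.** Let $a=x^*$ and let $b\ne a$ be a stationary point in $B_\sigma(x^*)$. Take their midpoint as origin and put $R:=\|a\|=\|b\|$. Choose $R'$ with $R<R'<1/\omega$ and $\overline{B_{R'}(0)}\subset B_\sigma(x^*)$.

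*Step 1: a connecting curve.* For $s\in[0,1]$ consider

$$\ddot x=-s\,C(x)[\dot x,\dot x],\qquad x(0)=a,\quad x(1)=b . \tag{4.2}$$

Let $x$ be a solution with $\|x(t)\|\le R'$. Since $\|\ddot x\|\le\omega\|\dot x\|^2$ and $a\ne b$, Gronwall's lemma shows that $\dot x$ never vanishes. The curve has curvature at most $\omega$. Hence the second derivative of $\frac12\|x\|^2$ with respect to arc length is at least $1-\omega R'>0$. It follows that $\|x(t)\|\le R$, and that the length is at most $L:=2R/(1-\omega R')$.

The derivative of $\log\|\dot x\|$ with respect to arc length is at most $\omega$ in modulus, and the mean speed is at most $L$. Thus $\|\dot x\|\le Le^{\omega L}$.

By means of the Green function of $d^2/dt^2$, (4.2) becomes a compact fixed point problem in $C^1([0,1],\mathbb R^n)$. The bounds just proved exclude solutions on the boundary of the open set

$$\{x:\ \max\|x\|<R',\ \ \max\|\dot x\|<Le^{\omega L}+1\}.$$

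For $s=0$ the fixed point operator is constant, and its value, the straight segment, lies in this set. By the Leray–Schauder continuation theorem (see [13]), (4.2) has a solution in this set for $s=1$.

*Step 2: a bound for $W$.* Let $w\in\ker F'(x)$ and $w(y):=(I-F'(y)^+F'(y))w$. Differentiating $F'(y)w(y)=0$ at $y=x$, we find

$$F''(x)[v,w]\in\mathcal R(F'(x))\qquad\forall v\in\mathbb R^n,\ w\in\ker F'(x). \tag{4.3}$$

Since $\bar r$ is orthogonal to this range, $W$ vanishes on $\ker F'$. On the orthogonal complement $G$ is positive definite, and the eigenvalues of $W$ relative to $G$ are eigenvalues of $G^+W$. Therefore

$$|\langle Wv,v\rangle|\le\|G^+W\|\,\|F'v\|^2\qquad\forall v\in\mathbb R^n .$$

*Step 3: convexity along the curve.* Put $y(t):=F(x(t))$ and $g:=\frac12\|y\|^2$. By (4.2) with $s=1$ we have $\ddot y=(I-F'F'^+)F''[\dot x,\dot x]$. Hence

$$\ddot g=\|\dot y\|^2+\langle W\dot x,\dot x\rangle\ge(1-\|G^+W\|)\,\|\dot y\|^2 .$$

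Both end points are stationary, so $\dot g(0)=\dot g(1)=0$. By (4.1) this forces $\dot y=F'\dot x\equiv0$. If the rank is $n$, this contradicts $a\ne b$, which proves b).

In general, $F$ is constant along the curve and $\dot x\in\ker F'$. Let $p(t):=F'(x(t))^TF(x(t))$. By (4.3), for every $v$,

$$\langle\dot p,v\rangle=\langle F,F''[\dot x,v]\rangle=\langle F,F'C[\dot x,v]\rangle=\langle p,C[\dot x,v]\rangle .$$

This is a linear homogeneous differential equation with $p(0)=0$. So every point of the curve is stationary, which proves a). ■

## 5. Counter–Examples for the Least Squares Case

We first show that the radius $2\pi/\omega$ does not carry over to Theorem 4.1, even for full rank. Let $n=2$, $m=3$. Identify $\mathbb R^2$ with $\mathbb C$ and write $w=e^z=X+iY$. For $\delta>0$ and $A:=2/\delta$ put

$$Q_\pm(w):=2A^2(X+\delta)^2+2A(X+\delta)(\pm Y-1)+(\pm Y-1)^2 .$$

These quadratics are strictly convex, with minimizers $-\delta\pm i$. The principal logarithms $z_\pm$ of the minimizers satisfy

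$$|z_+-z_-|=\pi+2\arctan\delta .$$

The difference $Q_+-Q_-=4Y(AX+1)$ has the sign of $\operatorname{Im}z$ when $|\operatorname{Im}z|\le1$.

Let $D$ be a disc containing $\overline{B_{10}(z_+)}$. Let $\chi$ be smooth and convex with $\chi(s)=|s|$ for $|s|\ge\eta$, and define

$$g:=\begin{cases}Q_\pm,&\pm\operatorname{Im}z\ge1,\\[2pt]\frac12\big(Q_++Q_-+\chi(Q_+-Q_-)\big),&|\operatorname{Im}z|\le1 .\end{cases}$$

For small $\eta>0$ this function is smooth near $\overline D$, and $z_\pm$ are nondegenerate local minimizers. Since $|\chi'|\le1$, its Hessian $g_{ww}$ in the local coordinates $(X,Y)$ is positive definite. After multiplying $g$ by a small constant we have $0<g_{ww}<I$ on $\overline D$. Now let

$$F(z):=\Big(e^z,\ N+\frac{g(z)-\frac12|e^z|^2}{N}\Big). \tag{5.1}$$

As $N\to\infty$, the following holds uniformly on $\overline D$.

- The derivatives $F',F''$ tend to those of $(e^z,0)$. So the rank is $2$, and the best constant in (1.2) tends to $1$.
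- The function $f:=\frac12\|F\|^2-\frac12N^2$ tends to $g$ in $C^2$. So there are stationary points tending to $z_+$ and $z_-$.
- The form $\langle(G+W)v,v\rangle=f''[v,v]-f'C[v,v]$ tends to $g_{ww}[e^zv,e^zv]$, and $G$ tends to $|e^z|^2I$. So $\|G^{-1}W\|$ tends to $\|g_{ww}-I\|<1$.

Thus (4.1) holds for large $N$. Since $\delta$ is arbitrary, the constant $2$ in Theorem 4.1 cannot be replaced by any number greater than $\pi$.

Second, (4.1) cannot be replaced by condition (2.1), which involves only the residual at $x^*$. On $D=(-3,3)$ let

$$F(x):=\big(e^x-1,\ N+h(x)/N\big),\qquad h(0)=0,\quad h'(x)=-\lambda_*xe^{2x}. \tag{5.2}$$

Then $x^*=0$ is stationary and (2.1) holds. As $N\to\infty$, the best constant in (1.2) tends to $1$, and the equation for stationary points tends to $1-e^{-x}=\lambda_*x$. For $\lambda_*$ close to $1$ this equation has a second simple root

$$x=2(1-\lambda_*)+O\big((1-\lambda_*)^2\big).$$

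Under (1.2) and (2.1) alone, the uniqueness radius must therefore shrink with $1-\lambda_*$.

The best constant in Theorem 4.1 lies between $2$ and $\pi$. We have not determined it.
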